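# Large Volatility Matrix Estimation with Unknown, Nested and Crossed Local Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volatility matrix estimators based on multi-level factor models require strong factors and groups of assets that are known or identifiable. We show that neither requirement is needed. We assume only that each asset is exposed to at most $s$ factors and that the idiosyncratic covariance matrix is weakly sparse, with level $m_p$ and exponent $q$. The number of factors, their strengths, and the sizes and overlaps of their groups are unknown and unrestricted. From any pilot estimator with entrywise error of order $\sqrt{\log p/T}$, we construct an estimator with error of order $\sqrt{m_p}(\log p/T)^{1/2-q/4}$ in the factorization norm. This norm bounds the trace-norm error per asset in all sub-markets at once. The rate is minimax optimal, and it cannot be improved even when there are no factors. For fixed $s$, the estimator is computable in polynomial time. We derive consequences for precision matrices, principal components and portfolios, and an error bound for Double-POET that holds even when its groups are wrong.

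## 1 Introduction

Economic data move together at several levels, from the world to the region and the country (Kose et al., 2003). For stocks, these levels do not form a hierarchy, because industries cut across countries (Heston and Rouwenhorst, 1994). A global market may therefore contain more factors than there are observations, although each firm is exposed to only a few of them.

The POET estimator of Fan et al. (2013) handles a small number of market-wide factors. Choi and Kim (2022) add national factors in their Double-POET estimator. Their theory assumes known, disjoint groups and sufficiently strong factors. In their empirical study, the method performs poorly when the groups are estimated by clustering. They suggest that industry and national risks may be entangled, and they pose volatility matrix estimation with unknown, nested local groups as an open problem.

Existing work on unknown groups proceeds by identifying them. Ando and Bai (2017), Zhang et al. (2024) and Li et al. (2025) cluster assets into disjoint groups. Bing et al. (2020), whose model is the closest to ours, allow overlapping groups and general factor correlations. They require independent noise and, for each factor, two variables that load on that factor alone. No such variables exist if every firm has both a country and an industry exposure. Kim and Zhou (2026) recover overlapping structure under separation and identifiability conditions. The sparse factor model of Pati et al. (2014) limits the number of variables per factor, which excludes global factors.

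This paper solves the problem of Choi and Kim without identifying the groups. We show that all models that match the data entry by entry, with few factors per asset, are close to each other in a much stronger norm. We then compute a matrix close to all of them, using medians of rows and a linear program. Its error has the same order as the minimax error with no factors. To our knowledge, this is the first polynomial-time estimator with an optimal rate for arbitrary unknown groups and arbitrary factor strengths. The contribution is theoretical, since the constant and the exponent of the running time grow quickly with $s$.

Section 2 describes the model and the estimator. Section 3 states the upper bound, the lower bound and their consequences. Section 4 concludes, and Appendix A contains the proofs.

## 2 Model Setup and Estimation Procedure

We write $[p]=\{1,\dots,p\}$. For a matrix $A$, the norms $\|A\|_{\max}$, $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$ are the entrywise, operator, Frobenius and trace norms. The $i$th row is the vector $A_i$, and $A_{\mathcal I}$ is the principal submatrix on $\mathcal I\subset[p]$. The map $\mathrm{thr}_\theta$ sets to zero all coordinates of absolute value at most $\theta$.

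The factorization norm, also called the $\gamma_2$ norm, is
$$\|A\|_\gamma=\min_{A=XY'}\ \max_i\|X_i\|_2\ \max_j\|Y_j\|_2 .$$
It is a norm, and it is the value of a semidefinite program (Linial et al., 2007). The definition and the inequality $\|XY'\|_*\le\|X\|_F\|Y\|_F$ give
$$\|A\|_{\max}\le\|A\|_\gamma\le\max_i\|A_i\|_2,\qquad \|A_{\mathcal I}\|_*\le|\mathcal I|\,\|A\|_\gamma\quad\text{for all }\mathcal I. \tag{2.1}$$

### 2.1 Factor Model with Unknown Groups

We observe $y_t=\Lambda F_t+u_t\in\mathbb R^p$ for $t=1,\dots,T$. The latent vector $F_t\in\mathbb R^r$ collects the factors of all levels and is uncorrelated with $u_t$. The target is
$$\Sigma=\Lambda\,\mathrm{cov}(F_t)\Lambda'+\Sigma_u .$$
The group of a factor is the support of its column of $\Lambda$. We restrict only the number $s$ of factors per asset. With $k$ global factors and $r_j$ factors in country $j$, we have $s=k+\max_jr_j$. Giving each industry its own factor raises $s$ by one, however many industries there are.

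Let $\mathcal M(s,m)$ be the set of $p\times p$ matrices $UV'+Z$ in which each row of $U$ and of $V$ has at most $s$ nonzero entries, and each row of $Z$ has at most $m$. The number of columns of $U$ and $V$ is arbitrary.

### 2.2 Median Dictionary Thresholding Procedure

The inputs are a pilot matrix $S$, a tolerance $\varepsilon>0$, the bound $s\ge1$ and an eigenvalue floor $d>0$. Set
$$\theta=s2^{s+1}\varepsilon,\qquad \tau=3s\theta,\qquad L=s^2(6s^32^s)^s,\qquad K=\max\{1,\lceil\|S\|_{\max}/\varepsilon\rceil\}.$$
A *combination* is a linear combination of at most $s$ vectors, with repetitions allowed, whose coefficients are multiples of $1/K$ in $[-1,1]$.

1. A *median* is the coordinatewise median of $2s+1$ combinations of rows of $S$. An *atom* is a vector $\mathrm{thr}_\theta(\sum_{l\le s}n_lg_l)$, where the $g_l$ are medians and the $n_l$ are integers with $\sum_l|n_l|\le2^s$. Let $\mathcal D$ be the set of atoms.

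2. Given a budget $b\in[p]$, a *fit* for row $i$ is a pair $(R,f)$ with the following properties: $R\subset\mathcal D$, $|R|\le s$, $f$ is a combination of elements of $R$, and $|S_{ij}-f(j)|\le\tau$ for all but at most $b$ coordinates $j$.

3. Introduce a probability distribution $\pi_i$ on the fits for each row $i$. Introduce also numbers $x_B\ge0$ for $B\subset\mathcal D$ with $|B|\le s$, where $x_\emptyset=1$, and numbers $z_{B,h,j}$ for $|B|<s$, $h\in\mathcal D\setminus B$ and $j\in[p]$. For all such indices, require
$$\sum_{(R,f):\,R\supset B}\pi_i(R,f)\le x_B, \tag{2.2}$$
$$0\le z_{B,h,j}\le x_{B\cup\{h\}},\qquad \sum_jz_{B,h,j}\le b\,x_{B\cup\{h\}}, \tag{2.3}$$
$$\sum_{h\notin B:\,h(j)\ne0}\big(x_{B\cup\{h\}}-z_{B,h,j}\big)\le Lx_B. \tag{2.4}$$
This linear program is feasible for $b=p$, using the empty fit. Let $\hat b$ be the smallest feasible budget, and take any solution for it.

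4. Threshold the residual of each fit and average, defining $\widetilde\Sigma$ by
$$\widetilde\Sigma_i=\sum_{(R,f)}\pi_i(R,f)\,\{f+\mathrm{thr}_\tau(S_i-f)\}.$$

5. Let $\widehat\Sigma$ minimize $\|X-\widetilde\Sigma\|_\gamma$, to within $\varepsilon$, over symmetric $X\succeq d\mathbf I$ with $\|X-S\|_{\max}\le\varepsilon$. If there is no such $X$, set $\widehat\Sigma=d\mathbf I$.

The medians separate crossed factors. Consider firms from one country and different industries, with their rows scaled to have equal national loadings. Each coordinate is affected by at most $s$ of the industries, so the median keeps the national component and discards the rest.

Most atoms have no such meaning. Constraint (2.4) with $B=\emptyset$ asks that each asset be exposed to a bounded total weight of atoms, as in the model itself. For $B\ne\emptyset$, it imposes the same condition given that the atoms in $B$ are selected, in the manner of Sherali and Adams (1990). The variables $z$ exempt the few coordinates of an atom that are contaminated by idiosyncratic covariances.

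## 3 Asymptotic Properties

**Assumption 3.1.**

(i) Each row of $\Lambda$ and of $\Lambda\,\mathrm{cov}(F_t)$ has at most $s$ nonzero entries.

(ii) For some $q\in[0,1)$ and $m_p\ge1$, we have $\max_i\sum_j|\sigma_{u,ij}|^q\le m_p$, where $0^0=0$. Also, $\lambda_{\min}(\Sigma)\ge2d$ and $\|\Sigma\|_{\max}\le M$.

(iii) The tolerance satisfies $\varepsilon\le1$, and the event $\mathcal E=\{\|S-\Sigma\|_{\max}\le\varepsilon/2\}$ has probability tending to one.

**Remark 3.1.** For uncorrelated factors, (i) is a condition on $\Lambda$ alone. The sparsity condition in (ii) is that of Bickel and Levina (2008). Condition (iii) is the only place where the data enter, and it corresponds to Assumption 3.1(iii) of Choi and Kim (2022). It holds with $\varepsilon\asymp\omega_T:=\sqrt{\log p/T}$ for the sample covariance matrix under standard tail and mixing conditions. Robust and high-frequency pilots, such as that of Fan and Kim (2018), can be used with their own rates.

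Entrywise accuracy does not by itself imply accuracy in the factorization norm. The sample covariance matrix has rank at most $T$, so by (2.1) its error is at least $2d(1-T/p)$.

**Theorem 3.1.** *There is a constant $C_s\le2^{O(s^3)}$ such that the following statements hold.*

*(i) For every $S$, every integer $m\ge1$ and every $\Sigma^\circ\in\mathcal M(s,m)$ with $\|S-\Sigma^\circ\|_{\max}\le\varepsilon$,*
$$\|\widetilde\Sigma-\Sigma^\circ\|_\gamma\le C_s\sqrt m\,\varepsilon .$$

*(ii) Under Assumption 3.1, on the event $\mathcal E$,*
$$\|\widehat\Sigma-\Sigma\|_\gamma\le\eta:=C_s\sqrt{m_p}\,\varepsilon^{1-q/2},\qquad \|\widehat\Sigma-\Sigma\|_{\max}\le2\varepsilon .$$

*(iii) Steps 1–4 take $(2pK)^{O(s^4)}$ operations, and Step 5 is a semidefinite program of size polynomial in $p$.*

**Remark 3.2.** The bound does not involve the number of factors, their strengths or the sizes of the groups. The estimator uses neither $m_p$ nor $q$. For bounded $s$ and $m_p$ and $\varepsilon\asymp\omega_T$, it is consistent whenever $\log p=o(T)$.

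**Remark 3.3.** Two kinds of conclusion in Choi and Kim (2022) are impossible at this level of generality. First, $\Sigma_u$ is not identified, since a factor may affect a single asset. Second, $\Sigma^{-1}$ cannot be estimated consistently in operator norm. When $p/T$ is large, a factor of bounded strength cannot be reliably detected (Onatski et al., 2013), yet it changes $\Sigma^{-1}$ by a constant in that norm.

### 3.1 Minimax Optimality

Cai and Zhou (2012) give lower bounds for sparse covariance matrices under operator norms and Bregman losses. The following is a counterpart for the trace norm.

**Theorem 3.2.** *Let $y_1,\dots,y_T$ be i.i.d. $N(0,\Sigma)$. Suppose that $m_p\ge2$, $m_p\omega_T^{1-q}\le1$, $m_p\omega_T^{-q}\le\sqrt p$, $d\le1/4$ and $M\ge1$, and that $p$ exceeds an absolute constant. For every estimator $\check\Sigma$, there is a $\Sigma$ satisfying Assumption 3.1(i)–(ii) with $\Lambda=0$ such that*
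$$P\Big(p^{-1}\|\check\Sigma-\Sigma\|_*\ge2^{-10}\sqrt{m_p}\,\omega_T^{1-q/2}\Big)\ge\tfrac12 .$$

By (2.1), for fixed $s$ the minimax rate in this range is $\sqrt{m_p}\,\omega_T^{1-q/2}$, under both $\|\cdot\|_\gamma$ and $p^{-1}\|\cdot\|_*$. Knowing the groups, or even the whole common component, would not improve it.

### 3.2 Local Covariance Matrices and Portfolios

Choi and Kim (2022) estimate the covariance matrix of a country by a block of the global estimate. The next theorem covers every set of assets, including sets chosen after seeing the data. Write $\|A\|_\Sigma=p^{-1/2}\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_F$ for the relative Frobenius norm.

**Theorem 3.3.** *Under Assumption 3.1, on the event $\mathcal E$, the following hold for all nonempty $\mathcal I\subset[p]$, with $n=|\mathcal I|$, $A=\Sigma_{\mathcal I}$ and $\hat A=\widehat\Sigma_{\mathcal I}$.*

*(i) The precision matrix and the symmetrized Stein loss satisfy*
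$$n^{-1}\|\hat A^{-1}-A^{-1}\|_*\le\eta/d^2,\qquad n^{-1}\mathrm{tr}(A^{-1}\hat A+\hat A^{-1}A)-2\le\eta/d .$$

*(ii) For every $k\le n$, the leading $k$ eigenvectors of $\hat A$ explain at most $n\eta$ less variance under $A$ than those of $A$.*

*(iii) Let the expected return vector $\mu$ be independent of the data, with $E\mu\mu'\preceq\mathbf I/n$. The mean-variance portfolios $w=A^{-1}\mu$ and $\hat w=\hat A^{-1}\mu$ satisfy $E_\mu(\hat w-w)'A(\hat w-w)\le\eta/d^2$.*

*(iv) Suppose $\eta\le1$, and let $\widehat\Sigma^c$ be $\widehat\Sigma$ with its eigenvalues capped at $\eta^{-1/2}$. Then $\|\widehat\Sigma^c-\Sigma\|_\Sigma\le C(d,M)\,\eta^{1/4}$.*

**Remark 3.4.** Take $q=0$ and bounded $m_p$. With strong factors and known groups of size $p^c$, Theorem 3.1 of Choi and Kim (2022) gives consistency in $\|\cdot\|_\Sigma$ when $\sqrt p\log p=o(T)$ and $1/4<c<3/4$. Part (iv) needs only $\log p=o(T)$, although their rate can be faster where it applies. We do not claim that the rates in Theorem 3.3 are minimax.

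### 3.3 Double-POET with Misspecified Groups

The last result applies to any fitted model, however it was computed.

**Theorem 3.4.** *For $s\ge1$ and $m\ge0$, every $\Delta\in\mathcal M(s,m)$ satisfies*
$$\|\Delta\|_\gamma\le4s^25^s\sqrt{m+1}\,\|\Delta\|_{\max}. \tag{3.1}$$
*Consequently, under Assumption 3.1 and on $\mathcal E$, every $\check\Sigma\in\mathcal M(s',m')$ satisfies*
$$\|\check\Sigma-\Sigma\|_\gamma\le4n^25^n\sqrt{m+m'+1}\,\big(\|\check\Sigma-S\|_{\max}+\varepsilon\big)+\sqrt{m_p}\,\varepsilon^{1-q/2}, \tag{3.2}$$
*where $n=s+s'$ and $m=\lceil m_p(\varepsilon/2)^{-q}\rceil$.*

Double-POET, run with any grouping, belongs to $\mathcal M(s',m')$. Here $s'$ is the number of fitted factors per asset, and $m'$ is the largest number of residual entries retained in a row. Its entrywise distance from $S$ is at most its largest threshold. With bounded $s'$ and thresholds of order $\varepsilon$, it therefore attains the optimal rate whenever the observable count $m'$ is $O(m)$, even if the groups are wrong.

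**Remark 3.5.** The class $\mathcal M(s,0)$ contains all matrices of spiky rank at most $s$ in the sense of Hambardzumyan et al. (2026). For Boolean matrices, their results imply a bound on $\|\cdot\|_\gamma$ that is doubly exponential in $s\log s$. They leave open whether spiky rank is at least of order $\log\|\cdot\|_\gamma$. Inequality (3.1) shows that it is.

## 4 Conclusion

When each asset has a bounded number of exposures, a large volatility matrix can be estimated in polynomial time at the minimax rate of a model with no factors. The groups may be unknown, nested or crossed, and the factors may be arbitrarily weak and numerous. Only an entrywise accurate pilot is needed.

The linear program is too large for empirical work, so in practice the more useful statement is Theorem 3.4, applied to a heuristic fit. It remains open whether the optimal rate can be attained with a running-time exponent that does not depend on $s$.

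## A Appendix

### A.1 Proof of Theorem 3.1

We use three lemmas. The first is the classical maximal volume argument; see Awerbuch and Kleinberg (2008).

**Lemma A.1.** *A finite family of vectors spanning a space of dimension at most $n$ has a subfamily of at most $n$ vectors such that every member is a linear combination of the subfamily with coefficients in $[-1,1]$.*

*Proof.* Choose from the family a basis of its span with maximal volume, and apply Cramer's rule. ∎

We call the index set of such a subfamily a *pivot set*. It is empty if the span is $\{0\}$.

The second lemma shows that the linear program has a solution with a small budget. Its proof is modelled on the sunflower method of Erdős and Rado (1960) and Füredi (1983).

**Lemma A.2.** *If $m\ge1$ and $\|S-\Sigma^\circ\|_{\max}\le\varepsilon$ for some $\Sigma^\circ\in\mathcal M(s,m)$, then $\hat b\le4s^4m$.*

*Proof.* We may assume that $4s^4m<p$. Write $\Sigma^\circ=UV'+Z$, and call the column indices of $U$ *factors*. Let $P_i$ be the support of $U_i$, and let $U_i^A$ be $U_i$ with its coordinates outside $A$ set to zero. If $Z_{ij}=0$, then $|S_{ij}-U_i'V_j|\le\varepsilon$.

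*Step 1: isolating a set of factors.* For each set $A$ of factors with $1\le|A|\le s$, put $H_0=\emptyset$. For $t=1,\dots,2s+1$, let $I_t$ be a pivot set of $\{U_l^A:P_l\cap H_{t-1}=\emptyset\}$, and put
$$H_t=H_{t-1}\cup\bigcup_{l\in I_t}(P_l\setminus A).$$
Let $H(A)=H_{2s+1}$. This set is disjoint from $A$ and has at most $3s^3$ elements. We claim:

(A.1) If $P_i\cap H(A)=\emptyset$, then some median is within $2s\varepsilon$ of $VU_i^A$ at all but $3s^2m$ coordinates.

Indeed, row $i$ belongs to each of the $2s+1$ families. Hence there are $c_{tl}\in[-1,1]$ with
$$\sum_{l\in I_t}c_{tl}U_l=U_i^A+\zeta_t,$$
where $\zeta_t$ is supported on $H_t\setminus H_{t-1}$. These supports are disjoint. So for each $j$, we have $\zeta_t'V_j\ne0$ for at most $s$ values of $t$.

Round $c_{tl}$ to the grid, giving $\bar c_{tl}$. At most $3s^2$ rows $l$ are used, so all but $3s^2m$ coordinates $j$ have $Z_{lj}=0$ for all of them. At such a coordinate, at least $s+1$ of the $2s+1$ numbers $\sum_l\bar c_{tl}S_{lj}$ are within $s\varepsilon+s\|S\|_{\max}/K\le2s\varepsilon$ of $V_j'U_i^A$. So is their median, which proves (A.1).

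*Step 2: splitting each row.* Fix $i$. Call $A\subset P_i$ *closed* if $H(B)\cap P_i\subset A$ for every nonempty $B\subset A$. A nonempty closed set satisfies $P_i\cap H(A)=\emptyset$, so (A.1) applies to it.

The set $P_i$ is closed, and intersections of closed sets are closed. Let $c_i(k)$ be the smallest closed set containing $k\in P_i$. Partition $P_i$ into *classes* according to the value of $c_i(k)$. List the classes as $Q_1,Q_2,\dots$ so that their closures $A_1,A_2,\dots$ have nondecreasing sizes.

If $k\in A_l$, then $c_i(k)\subset A_l$. So the class of $k$ lies in $A_l$, and it is either $Q_l$ or has a strictly smaller closure. Thus $A_l$ is the union of $Q_l$ and some earlier classes. By induction, $U_i^{Q_l}$ is an integer combination of $U_i^{A_1},\dots,U_i^{A_l}$ whose coefficients have absolute sum at most $2^{l-1}$.

The same integer combination of the medians from (A.1) is within $\theta$ of $VU_i^{Q_l}$, outside a set of at most $3s^3m$ coordinates. Apply $\mathrm{thr}_\theta$ to it. For each class $Q$ of row $i$, we obtain an atom $h_{i,Q}$ and a set $E_{i,Q}$ of size at most $3s^3m$ such that, for $j\notin E_{i,Q}$,
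$$|h_{i,Q}(j)-V_j'U_i^Q|\le2\theta,\qquad h_{i,Q}(j)=0\ \text{ if }\ V_j'U_i^Q=0. \tag{A.2}$$

*Step 3: each factor lies in few classes.* The set $c_i(k)$ is obtained from $\{k\}$ by fewer than $s$ additions. Each adds an element of $H(B)$ for some subset $B$ of the current set. There are at most $3s^32^s$ choices for each addition, and the sets $H(B)$ do not depend on $i$. Hence, as $i$ varies, $c_i(k)$ takes at most $(3s^32^s)^s$ values. The class of $k$ is a subset of $c_i(k)$. So at most $(6s^32^s)^s$ distinct sets containing $k$ occur as classes.

*Step 4: a feasible solution.* For each set $Q$ that occurs as a class, let $I(Q)$ be a pivot set of $\{U_l^Q:Q\text{ is a class of row }l\}$. Then $|I(Q)|\le|Q|$. Let $\mathcal G$ be the set of all atoms $h_{l,Q}$ with $l\in I(Q)$. For each $h\in\mathcal G$, fix one such representation and put $E(h)=E_{l,Q}$.

By (A.2), if $h(j)\ne0$ and $j\notin E(h)$, then $Q$ meets the support of $V_j$. By Step 3, for each $j$ there are at most $s\cdot(6s^32^s)^s\cdot s=L$ such atoms. Hence
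$$x_B=1\{B\subset\mathcal G\},\qquad z_{B,h,j}=x_{B\cup\{h\}}1\{j\in E(h)\}$$
satisfy (2.3) and (2.4) with $b=4s^4m$, where $E(h)=\emptyset$ for $h\notin\mathcal G$.

Finally, $U_i$ is the sum of $U_i^Q$ over the classes of row $i$. It is therefore a linear combination of at most $\sum_Q|Q|\le s$ vectors $U_l^Q$ with $l\in I(Q)$, with coefficients in $[-1,1]$. Round these coefficients to the grid, and let $f$ be the corresponding combination of the atoms $h_{l,Q}$. Atoms have entries bounded by $s2^s\|S\|_{\max}$. So, outside at most $m+3s^4m\le b$ coordinates,
$$|S_{ij}-f(j)|\le\varepsilon+2s\theta+s^22^s\varepsilon\le\tau .$$
This gives a fit $(R,f)$ with $R\subset\mathcal G$, and the point mass on it satisfies (2.2). ∎

The third lemma shows that every solution of the linear program is accurate, whatever atoms it uses.

**Lemma A.3.** *Let $(h_a)_{a\in\mathcal A}$ be a finite family in $\mathbb R^p$. Let $n\ge0$ and $m\ge1$ be integers, and let $L_0\ge1$. Suppose that numbers $x_B\ge0$ for $B\subset\mathcal A$ with $|B|\le n$, and sets $E(B,a)\subset[p]$ of size at most $m$, satisfy $x_\emptyset=1$ and*
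$$\sum_{a\notin B:\ h_a(j)\ne0,\ j\notin E(B,a)}x_{B\cup\{a\}}\le L_0x_B\qquad(|B|<n,\ j\in[p]). \tag{A.3}$$
*For each $i$, let $(R_i,e_i)$ be a random pair with finitely many values such that*

- *$R_i\subset\mathcal A$, $|R_i|\le n$, and $P(B\subset R_i)\le x_B$ for $|B|\le n$;*
- *$\|e_i\|_\infty\le\delta$;*
- *$e_i$ differs from an element of $\mathrm{span}\{h_a:a\in R_i\}$ in at most $m$ coordinates.*

*Then the matrix with rows $Ee_i$ has factorization norm at most $C(n,L_0)\sqrt m\,\delta$, where $C(n,L_0)\le2^{O(n^2)}L_0^{n/2}$.*

*Proof.* We use induction on $n$. For $n=0$, each $e_i$ has Euclidean norm at most $\sqrt m\,\delta$, and (2.1) gives $C(0,L_0)=1$. For $n\ge1$, we remove at least one element from every nonempty $R_i$.

*Step 1: pivot columns.* Put $N=2n4^nm$. For $1\le|B|\le n$, write $h_B(j)=(h_a(j))_{a\in B}$. Choose disjoint sets $J_1(B),\dots,J_N(B)\subset[p]$ successively, each a pivot set of the vectors $h_B(j)$ whose indices have not yet been chosen. Let $J(B)$ be their union. For every $g\in\mathrm{span}\{h_a:a\in B\}$ and every $t$,
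$$|g(j)|\le\sum_{k\in J_t(B)}|g(k)|\qquad(j\notin J(B)). \tag{A.4}$$
Let $J_t^*(B)$ be the union of $J_t(B')$ over nonempty $B'\subset B$. It has at most $n2^n$ elements.

*Step 2: removing a bounded piece.* Consider an outcome $(R,e)$ with $R\ne\emptyset$. Write $e=\sum_{a\in R}c_ah_a+\xi$, where $\xi$ has at most $m$ nonzero entries. Let $W$ be the union of the support of $\xi$ and all $E(B,a)$ with $a\notin B$ and $B\cup\{a\}\subset R$. Then $|W|\le(1+n2^{n-1})m\le n2^nm$.

Call $t$ *good* if $J_t^*(R)\cap W=\emptyset$. For each $B\subset R$, at most $|W|$ of the disjoint sets $J_t(B)$ meet $W$. So at least $N/2$ indices are good. Draw $t$ uniformly from them.

Call $A\subset R$ *isolated* if $h_a$ vanishes on $J_t^*(A)$ for all $a\in R\setminus A$. The set $R$ is isolated. Choose a minimal nonempty isolated set $A$, and put $g=\sum_{a\in A}c_ah_a$. On $J_t(A)$ we have $g=e$, so (A.4) gives $|g(j)|\le n\delta$ for $j\notin J(A)$. Define
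$$O_A=J(A)\cup\bigcup_{a\in A}E(\emptyset,a),$$
and let $\tilde g$ be $g$ with its coordinates in $O_A$ set to zero. If $R=\emptyset$, put $A=\emptyset$ and $\tilde g=0$.

We have $m+|O_A|\le m+nN+nm\le4n^24^nm$. So the pairs $(R\setminus A,\ e-\tilde g)$ satisfy the hypotheses of the lemma with $(n,m,\delta)$ replaced by $(n-1,\ 4n^24^nm,\ (n+1)\delta)$. It remains to bound the matrix $G$ with rows $E\tilde g_i$.

*Step 3: the weight of the pieces at one coordinate.* Let $\mathcal C$ be the set of pairs $(A,t)$ with $A\ne\emptyset$ that occur with positive probability for some row. Put $D=n2^nL_0$. We claim that, for all $j$ and $t$,
$$\sum_{A:\ (A,t)\in\mathcal C,\ j\notin O_A,\ h_A(j)\ne0}x_A\le D^n. \tag{A.5}$$

Let $\mathcal F_1$ consist of the singletons $\{a\}$ with $h_a(j)\ne0$ and $j\notin E(\emptyset,a)$. For $l<n$, let $\mathcal F_{l+1}$ consist of the sets $B\cup\{a\}$ such that $B\in\mathcal F_l$, $a\notin B$, and $h_a(k)\ne0$ for some $k\in J_t^*(B)\setminus E(B,a)$. By (A.3), the weights $x_B$ of the sets in $\mathcal F_l$ sum to at most $L_0D^{l-1}$. Since $nL_0\le D$, it suffices to show that every $A$ in (A.5) belongs to $\mathcal F_{|A|}$.

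Take an outcome $(R,e)$ that produces $(A,t)$. The conditions in (A.5) show that $A$ contains a member of $\mathcal F_1$. Suppose that $B\in\mathcal F_l$ is a proper subset of $A$. By minimality, $B$ is not isolated, so $h_a(k)\ne0$ for some $a\in R\setminus B$ and $k\in J_t^*(B)$. Since $A$ is isolated and $J_t^*(B)\subset J_t^*(A)$, we have $a\in A$. Since $t$ is good, $k\notin E(B,a)$. Thus $B\cup\{a\}$ is a subset of $A$ that belongs to $\mathcal F_{l+1}$. Repeating this step proves (A.5).

*Step 4: factorizing $G$.* Let $K_A$ be a pivot set of $\{h_A(j):j\notin O_A\}$. There are numbers $\beta_{A,k}(j)\in[-1,1]$, not depending on the outcome, such that
$$\tilde g(j)=\sum_{k\in K_A}g(k)\beta_{A,k}(j),$$
and $\beta_{A,k}(j)=0$ if $j\in O_A$ or $h_A(j)=0$.

Let $\nu_i(A,t)$ be the probability that row $i$ produces $(A,t)$. This requires $A\subset R_i$, and $t$ is drawn from at least $N/2$ values. Hence $\nu_i(A,t)\le w_A:=2x_A/N$, and $w_A>0$ on $\mathcal C$. Taking expectations,
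$$G_{ij}=\sum_{(A,t)\in\mathcal C}\ \sum_{k\in K_A}\frac{\alpha_{i,A,t,k}}{\sqrt{w_A}}\cdot\sqrt{w_A}\,\beta_{A,k}(j),\qquad |\alpha_{i,A,t,k}|\le n\delta\,\nu_i(A,t).$$
The $i$th row of the left factor has squared norm at most $n^3\delta^2\sum_{A,t}\nu_i(A,t)^2/w_A\le n^3\delta^2$. By (A.5), summed over the $N$ values of $t$, the $j$th row of the right factor has squared norm at most $2nD^n$. Hence $\|G\|_\gamma\le2n^2D^{n/2}\delta$, and
$$C(n,L_0)\le2n^2(n2^nL_0)^{n/2}+2n(n+1)2^n\,C(n-1,L_0).$$
This recursion gives the stated bound. ∎

**Proof of Theorem 3.1.** Consider (i). Write $\Sigma^\circ=UV'+Z$. We apply Lemma A.3 with $n=2s$ to the disjoint union $\mathcal A$ of $\mathcal D$ and the family of columns of $V$.

For $B\subset\mathcal A$, put $B'=B\cap\mathcal D$. Extend the solution of the linear program by $x_B=x_{B'}$ if $|B'|\le s$, and $x_B=0$ otherwise. For $|B'|<s$ and $h\in\mathcal D\setminus B'$, put
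$$E(B,h)=\{j:z_{B',h,j}>x_{B'\cup\{h\}}/2\}.$$
Let all other sets $E(B,a)$ be empty. By (2.3), these sets have size at most $2\hat b$. By (2.4), the atoms contribute at most $2Lx_B$ to the sum in (A.3). The columns of $V$ contribute at most $sx_B$. So (A.3) holds with $L_0=2L+s$.

Draw $(R,f)$ from $\pi_i$. Let $R_i$ consist of $R$ and the columns of $V$ indexed by the support of $U_i$, and put
$$e_i=f+\mathrm{thr}_\tau(S_i-f)-VU_i-Z_i .$$
Then $Ee_i=\widetilde\Sigma_i-\Sigma_i^\circ$ and $\|e_i\|_\infty\le\tau+\varepsilon$. The vector $e_i$ differs from $f-VU_i$ in at most $\hat b+m$ coordinates, and (2.2) gives $P(B\subset R_i)\le x_B$. Since $\hat b\le4s^4m$ by Lemma A.2, Lemma A.3 gives
$$\|\widetilde\Sigma-\Sigma^\circ\|_\gamma\le C(2s,2L+s)\sqrt{8s^4m}\,(\tau+\varepsilon).$$
As $\log L=O(s^2)$, this proves (i).

Consider (ii). Let $Z=\mathrm{thr}_{\varepsilon/2}(\Sigma_u)$ and $\Sigma^\circ=\Lambda\,\mathrm{cov}(F_t)\Lambda'+Z$. Then $\Sigma^\circ\in\mathcal M(s,m)$ with $m=\lceil m_p(\varepsilon/2)^{-q}\rceil\le4m_p\varepsilon^{-q}$. Each row of $\Sigma-\Sigma^\circ$ has entries bounded by $\varepsilon/2$ and squared norm at most $m_p\varepsilon^{2-q}$. Hence, on $\mathcal E$,
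$$\|S-\Sigma^\circ\|_{\max}\le\varepsilon,\qquad \|\Sigma-\Sigma^\circ\|_\gamma\le\sqrt{m_p}\,\varepsilon^{1-q/2}. \tag{A.6}$$
By (i), $\|\widetilde\Sigma-\Sigma\|_\gamma\le(2C_s+1)\sqrt{m_p}\,\varepsilon^{1-q/2}$. The matrix $\Sigma$ is feasible in Step 5, so $\|\widehat\Sigma-\Sigma\|_\gamma\le2\|\widetilde\Sigma-\Sigma\|_\gamma+\varepsilon$. Enlarging $C_s$ gives the first bound. The second follows from the constraint in Step 5.

Consider (iii). There are at most $(3pK)^s$ combinations of rows, and so at most $(3pK)^{3s^2}$ medians and $(2pK)^{O(s^3)}$ atoms. Each of the at most $p$ linear programs has $(2pK)^{O(s^4)}$ variables and constraints, with integer coefficients bounded by $\max\{L,p\}$. It can be solved in time polynomial in its size. ∎

### A.2 Proof of Theorem 3.2

The hypotheses imply $\omega_T\le1$. Put
$$m=\lfloor m_p\omega_T^{-q}/2\rfloor,\quad k=\lfloor p/(2m)\rfloor,\quad n=mk,\quad N=nm,\quad a=\omega_T/16 .$$
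Then $m\ge m_p\omega_T^{-q}/4$, $k\ge\sqrt p/2$ and $p/4\le n\le p/2$.

Let $A$ be an $m\times m$ array of independent, uniformly random signed permutation matrices of order $k$. It has order $n$ and $N$ nonzero entries. Define
$$\Sigma^A=\mathbf I_p+a\begin{pmatrix}0&A&0\\A'&0&0\\0&0&0\end{pmatrix}.$$
We have $1+ma^q\le m_p$ and $\|aA\|_2\le am\le1/2$. So $\Sigma^A$ satisfies Assumption 3.1(i)–(ii) with $\Lambda=0$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the Kullback–Leibler divergence of the law of the sample from its law under $\mathbf I_p$ is at most $Ta^2N=N\log p/256$.

The signs are independent, so $E\,\mathrm{tr}\{(AA')^2\}\le2nm^2$. Take as prior the law of $A$ conditioned on $\mathrm{tr}\{(AA')^2\}\le4nm^2$, an event of probability at least $1/2$.

Suppose that $A$ and $A_0$ satisfy this condition and share fewer than $N/2$ nonzero positions. Their difference $\Delta$ has $\|\Delta\|_F^2\ge N$. By the triangle inequality for the Schatten 4-norm, $[\mathrm{tr}\{(\Delta\Delta')^2\}]^{1/2}\le8m\sqrt n$. Hölder's inequality for the singular values gives
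$$\|\Delta\|_*\ge\frac{\|\Delta\|_F^3}{[\mathrm{tr}\{(\Delta\Delta')^2\}]^{1/2}}\ge\frac{n\sqrt m}{8}.$$
Hence $\|\Sigma^A-\Sigma^{A_0}\|_*\ge2\rho$, where $\rho=an\sqrt m/8$.

A random permutation matrix of order $k$ contains $l$ given positions with probability at most $(k-l)!/k!\le(e/k)^l$. By a union bound over subsets of the support of $A_0$, every open trace-norm ball of radius $\rho$ has prior mass at most
$$2\cdot2^N(e/k)^{N/2}\le p^{-N/8}$$
for large $p$.

Let $\alpha$ be the probability, averaged over the prior, that $\|\check\Sigma-\Sigma^A\|_*<\rho$. If the sample is instead drawn under $\mathbf I_p$, independently of $A$, this event has probability at most $p^{-N/8}$. As in Fano's lemma, the data processing inequality gives
$$\alpha\,\frac{N\log p}{8}\le\frac{N\log p}{256}+\log2 .$$
So $\alpha\le1/2$ for large $p$. Finally, $\rho/p\ge2^{-10}\sqrt{m_p}\,\omega_T^{1-q/2}$. ∎

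### A.3 Proof of Theorem 3.3

By Theorem 3.1 and (2.1), $\|\hat A-A\|_*\le n\eta$. Put $D=\hat A^{-1}-A^{-1}$. Both inverses lie between $0$ and $\mathbf I/d$, so $\|D\|_2\le1/d$.

Part (i) follows from the identities
$$D=\hat A^{-1}(A-\hat A)A^{-1},\qquad \mathrm{tr}(A^{-1}\hat A+\hat A^{-1}A)-2n=\mathrm{tr}\{(A-\hat A)D\}.$$

For (ii), let $\Pi$ and $\hat\Pi$ be the projections on the two leading eigenspaces. Since $\mathrm{tr}(\hat\Pi\hat A)\ge\mathrm{tr}(\Pi\hat A)$ and $\|\Pi-\hat\Pi\|_2\le1$,
$$\mathrm{tr}\{(\Pi-\hat\Pi)A\}\le\mathrm{tr}\{(\Pi-\hat\Pi)(A-\hat A)\}\le n\eta .$$

For (iii), the expectation is at most $n^{-1}\mathrm{tr}(DAD)=n^{-1}\mathrm{tr}\{\hat A^{-1}(A-\hat A)D\}\le\eta/d^2$.

For (iv), put $\kappa=\eta^{-1/2}$. Let $\lambda_l$ and $\lambda_l^c$ be the eigenvalues of $\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$ and $\Sigma^{-1/2}\widehat\Sigma^c\Sigma^{-1/2}$, in decreasing order. Then $\sum_l|\lambda_l-1|\le p\eta/d$. The matrix $\widehat\Sigma-\widehat\Sigma^c$ is positive semidefinite, with rank $k\le\mathrm{tr}(\widehat\Sigma)/\kappa\le p(M+\eta)/\kappa$. By Weyl's inequalities, $0\le\lambda_l^c\le\min\{\lambda_l,\kappa/d\}$, and $\lambda_l^c\ge\lambda_{l+k}$ for $l\le p-k$. Therefore
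$$\sum_l(\lambda_l^c-1)^2\le\frac\kappa d\sum_l(\lambda_l-1)_++k+\sum_l(1-\lambda_l)_+\le p\Big(\frac{\kappa\eta}{d^2}+\frac{M+\eta}{\kappa}+\frac\eta d\Big).$$
The right side is at most $C(d,M)^2p\sqrt\eta$. ∎

### A.4 Proof of Theorem 3.4

Write $\Delta=UV'+Z$, $\delta=\|\Delta\|_{\max}$ and $\Gamma=4s^2\sqrt{m+1}\,\delta$.

Suppose first that $U$ and $V$ have at most $s$ columns, where $\Delta$ may be rectangular. Choose $m+1$ successive disjoint pivot sets of the rows of $V$, and let $J$ be their union. Each row of $Z$ vanishes on one of these sets. So for $j\notin J$, we have $|U_i'V_j|\le s\delta$ and $|Z_{ij}|\le(s+1)\delta$.

On the columns outside $J$, factorizing through a further pivot set shows that $UV'$ has norm at most $s^2\delta$. By (2.1), $Z$ has norm at most $(s+1)\sqrt m\,\delta$ on those columns, and $\Delta$ has norm at most $\sqrt{s(m+1)}\,\delta$ on the columns in $J$. Adding the three bounds gives $\|\Delta\|_\gamma\le\Gamma$.

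For the general case we use a random coloring, in the spirit of Alon et al. (1995). Enlarge the supports of $U_i$ and $V_j$ to sets $P_i$ and $Q_j$ of size exactly $s$, using new labels that each appear only once. Color every label red or blue by an independent fair coin. For a set $A$ of labels, define
$$R_A=\{i:A\subset P_i,\ P_i\setminus A\text{ is all red}\},\qquad C_A=\{j:A\subset Q_j,\ Q_j\setminus A\text{ is all blue}\}.$$
Let $\Delta^A$ equal $\Delta$ on $R_A\times C_A$ and zero elsewhere. On this rectangle $P_i\cap Q_j=A$, so only the columns of $U$ and $V$ in $A$ contribute. By the first case, $\|\Delta^A\|_\gamma\le\Gamma$.

A pair $(i,j)$ can lie only in the rectangle with $A=P_i\cap Q_j$, and it does so with probability $4^{-(s-|A|)}$. Hence
$$\Delta=\sum_{a=0}^s4^{s-a}\,E\sum_{|A|=a}\Delta^A .$$
Each row and each column meets at most $\binom sa$ rectangles with $|A|=a$. Factorize each $\Delta^A$ with row norms at most $\sqrt\Gamma$ on both sides, and with zero rows outside $R_A$ and $C_A$. Concatenating these factorizations gives $\|\sum_{|A|=a}\Delta^A\|_\gamma\le\binom sa\Gamma$. Since $\sum_a\binom sa4^{s-a}=5^s$, this proves (3.1).

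For (3.2), take $\Sigma^\circ$ as in (A.6), and apply (3.1) to $\check\Sigma-\Sigma^\circ\in\mathcal M(s+s',m+m')$. ∎
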